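# FITZPATRICK FUNCTIONS, RESOLVENTS AND THE COST OF A CONVEX REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a maximal monotone multifunction on Euclidean $\mathbb R^n$ that satisfies a known quadratic coercivity bound and is accessible only through its resolvent. For each fixed $n$, we determine, up to a logarithmic factor, the worst-case number of resolvent evaluations needed per value to compute *some* convex representative function of $S$ on a fixed ball with error $\varepsilon$. It is $\varepsilon^{-\kappa_n}$, where $\kappa_1=\kappa_2=0$ and $\kappa_n=\lfloor (n-1)^2/4\rfloor/(n-1)$ for $n\ge3$. Thus the cost is polynomial in $\log(1/\varepsilon)$ exactly when $n\le2$. The upper bound comes from a deterministic procedure whose successive answers all fit one representative function, which may depend on the points requested. The lower bound holds for a single value and for randomized procedures. By comparison, one value of the Fitzpatrick function has cost of order $\varepsilon^{-n}$, and approximating some representative function on the whole ball at once has cost of order $\varepsilon^{-n/2}$. Only resolvent evaluations are counted.

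2020 *Mathematics Subject Classification.* 47H05, 65Y20, 90C60.

*Key words and phrases.* Monotone multifunction, Fitzpatrick function, representative function, resolvent, oracle complexity.

## 0. Introduction

Our point of departure is a formula of Simons and Zălinescu ([17, Theorem 3.1]), in which $J$ is the duality map and $\phi_S$ is the Fitzpatrick function of $S$:

**Theorem 0.1.** *If $S$ is maximal monotone on a nontrivial reflexive Banach space $E$ then*
$$\min\{\|x\|:\ (S+J)x\ni0\}=\tfrac1{\sqrt2}\sup\nolimits_{\eta\in E\times E^*}\Big[\|\eta\|-\sqrt{2\phi_S(\eta)+\|\eta\|^2}\Big]^+ .$$

Variants of this formula are offered in [17, Section 7] with computation in mind. They all require values of $\phi_S$, and each such value is the supremum in a problem that is generally not concave. However, any convex function that represents $S$ can take the place of $\phi_S$ in Theorem 0.1 (see Remark 1.3). This suggests a question. *If we can solve the inclusions $(S+J)x\ni y$, and may use whichever representative function is cheapest, at what rate does the number of inclusions to be solved grow with the accuracy required of a value?*

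We answer this question, up to a logarithmic factor, for multifunctions on Euclidean $\mathbb R^n$ that satisfy the coercivity bound (1.1.3), and for points in a fixed ball. For error $\varepsilon$ the rate is $\varepsilon^{-\kappa_n}$, where $\kappa_1=\kappa_2=0$ and, for $n\geq3$,
$$\kappa_n:=\max\Big\{\frac{jk}{j+k}:\ j,k\ge1\text{ integers},\ j+k\le n-1\Big\}=\frac{\lfloor (n-1)^2/4\rfloor}{n-1}.\tag{0.1.1}$$
The sequence begins $0,0,\frac12,\frac23,1,\frac65,\frac32$. The corresponding exponent for $\phi_S$ is $n$. So the cheapest representation costs less than the fourth root of what the Fitzpatrick function costs, and in the plane it reduces $\varepsilon^{-2}$ to a power of $\log(1/\varepsilon)$. Our constants depend on $n$ and on the coercivity bound, and we do not count arithmetic operations.

Section 1 makes the problem precise. The lower bound, Theorem 2.2, is proved in Section 2.

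The next three sections contain the matching algorithm. In Section 3, we replace the graph of $S$ by a cone of null vectors for an indefinite quadratic form. Section 4 gives a normal form for two sets that are almost orthogonal for this form, and it is there that $\kappa_n$ reappears. These tools are combined in Section 5 to prove our main result, Theorem 5.3. It provides a procedure that answers any sequence of requests, so that all the answers are close to a single representative function, which may depend on the sequence.

In Section 6, we find the exponents for two related tasks: $n$ for computing $\phi_S$, and $n/2$ for approximating some representative function on the whole ball at once.

We finish with a word about earlier work. Representative functions were introduced by Fitzpatrick ([8]), and the family of all of them was studied by Burachik and Svaiter ([5]). Formulas for $\phi_S$ in special cases appear in [2] and [3]. Gardiner and Lucet ([9]) gave fast algorithms for finite graphs on the line, and Juditsky and Nemirovski ([13]) developed conic representations for operators with an explicit structure. Closest to our setting are Carlier's inequality ([6]) and its refinements by Bauschke, Singh and Wang ([4]), which bound Fitzpatrick functions from below by means of resolvents. These works do not determine how the cost depends on the accuracy.

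Our model of computation is that of Nemirovsky and Yudin ([15]), and Lemma 2.1 and Theorem 6.1 use standard arguments from that subject. The cone in Section 3 is, in other coordinates, the homogeneous embedding of Andersen and Ye ([1]; see also [16]). Lemma 3.2(b) adapts the known computation of fixed points by cutting planes (see [11]). The example in Section 2 is an indefinite analogue of Lenz's configuration for repeated distances (see [7]).

## 1. Representative functions and queries

From now on, $E=E^*=\mathbb R^n$ with the Euclidean norm, so that $J$ is the identity. We put $\|(x,x^*)\|:=\sqrt{\|x\|^2+\|x^*\|^2}$, $q(x,x^*):=\langle x,x^*\rangle$ and $\kappa:=\kappa_n$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum.

**Notation 1.1.** For $\xi=(s,s^*)$, define the affine function $\ell_\xi$ of $\eta=(x,x^*)$ by
$$\ell_\xi(\eta):=q(\eta)-q(\eta-\xi)=\langle s,x^*\rangle+\langle x,s^*\rangle-\langle s,s^*\rangle.\tag{1.1.1}$$
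If $S$ is maximal monotone with graph $G(S)$, then $\phi_S:=\sup_{\xi\in G(S)}\ell_\xi$. A *representative function* of $S$ is a lower semicontinuous convex function $h\colon E\times E^*\to(-\infty,\infty]$ such that $h\ge q$, with equality on $G(S)$. Fitzpatrick proved in [8] that $\phi_S$ is the smallest representative function. Consequently, if $H$ is a supremum of affine functions then
$$H\le q\text{ on }G(S)\quad\Longrightarrow\quad \phi_S\vee H\text{ is a representative function of }S.\tag{1.1.2}$$

Fix $L\ge8$, let $B:=\{\eta:\ \|\eta\|\le L\}$, and let $\mathcal M$ be the class of maximal monotone $S$ such that
$$G(S)\subset\Omega:=\big\{\xi:\ \|\xi\|^2\le L\big(q(\xi)+L\big)\big\}.\tag{1.1.3}$$
For instance, the sum of a strongly monotone Lipschitz map and a maximal monotone multifunction with bounded range satisfies (1.1.3) for some $L$. The letter $C$ denotes positive constants that depend only on $n$ and $L$, and may change at each occurrence.

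If $\xi\in\Omega$ and $\eta\in B$ then $\ell_\xi(\eta)\le L\|\xi\|+L-\|\xi\|^2/L$. So we can fix constants $C_0\ge L^2$ and $R_0$ such that, for all such $\xi$ and $\eta$,
$$\ell_\xi(\eta)\le C_0,\qquad\text{and}\qquad \|\xi\|>R_0\ \Longrightarrow\ \ell_\xi(\eta)<-C_0.\tag{1.1.4}$$
We also note that $q\ge-L^2/2>-C_0$ on $B\cup\Omega$.

Every point of $E\times E^*$ can be written uniquely as $\xi=(u+v,u-v)$, and then $q(\xi)=\|u\|^2-\|v\|^2$. By Minty's theorem ([14]), the maximal monotone graphs are exactly the sets of points
$$\xi_S(u):=\big(u+F(u),u-F(u)\big)\qquad(u\in E),$$
where $F\colon E\to E$ is nonexpansive. The first component of $\xi_S(u)$ is the solution of $(S+J)x\ni2u$.

**Definition 1.2.** A *query* consists of choosing $u\in E$ and receiving $\xi_S(u)$. A procedure knows $n$, $L$ and $\varepsilon$. It learns about $S$ only through queries, which it may choose adaptively, and it may compute without restriction between them.

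An *$\varepsilon$-evaluator of cost $m$* is a procedure that receives points $\eta_1,\eta_2,\dots$ of $B$ one at a time. After receiving $\eta_i$, it makes at most $m$ queries and returns a number $b_i$. We require that, for every $S\in\mathcal M$ and every sequence $(\eta_i)$, there be a representative function $h$ of $S$ such that $|h(\eta_i)-b_i|\le\varepsilon$ for all $i$.

**Remark 1.3.** Theorem 0.1 remains true with any representative function $h$ in place of $\phi_S$. Since $h\ge\phi_S$, the supremum does not increase. It does not decrease either: if $(S+J)x\ni0$ and $\eta:=(x,-x)$ then $2h(\eta)+\|\eta\|^2=0$ and $\|\eta\|=\sqrt2\|x\|$. For $S\in\mathcal M$ this point lies in $B$, so only the values of $h$ on $B$ are needed.

## 2. A lower bound for a single value

We say that a randomized procedure *performs* a task if, for every $S\in\mathcal M$, its output is correct with probability at least $2/3$.

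**Lemma 2.1.** *Let $S_0\in\mathcal M$, and let $(S_1,S_2)$ be a random pair of elements of $\mathcal M$ such that no output is ever correct for both. Suppose that, for $i=1,2$ and each $u\in E$, the probability that $\xi_{S_i}(u)\ne\xi_{S_0}(u)$ is at most $p$. Then any procedure that performs the task with at most $m$ queries has $m\ge1/(6p)$.*

*Proof.* Run the procedure on $S_0$, $S_1$ and $S_2$ with the same random choices, taken independently of $(S_1,S_2)$. The queries made on $S_0$ are independent of $(S_1,S_2)$, so the three runs coincide with probability at least $1-2mp$. On the other hand, the last two runs are both correct, and hence different, with probability at least $1/3$. Thus $2mp\ge1/3$. □

Fix a unit vector $e\in E$. If $g\colon E\to[0,\infty)$ is 1-Lipschitz, we write $S[g]$ for the multifunction determined by $F:=(g\wedge2)e$. On its graph, $\|\xi\|^2=2q(\xi)+4\|v\|^2\le2(q(\xi)+8)$, so $S[g]\in\mathcal M$.

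In the next proof, a small change of $g$ near a linear subspace forces every representative function up at $0$, and a small change near a sphere forces every one down. The parameter $t$ makes the two kinds of change equally hard to find.

**Theorem 2.2.** *Let $n\ge3$ and $0<\varepsilon\le1/16$. Consider the task of finding a number that is within $\varepsilon$ of $h(0)$ for some representative function $h$ of $S\in\mathcal M$. Every randomized procedure that performs this task needs at least $\varepsilon^{-\kappa}/C$ queries in the worst case.*

*Proof.* Let $j:=\lfloor(n-1)/2\rfloor$ and $k:=n-1-j$, so that $\kappa=jk/(j+k)$. Put $\delta:=2\varepsilon$ and $t:=\frac12\delta^{(k-j)/(k+j)}$. Then $2\delta\le t\le\frac12$, and
$$(\delta/t)^{k/2}\le C\delta^\kappa\quad\text{and}\quad(\delta t)^{j/2}\le\delta^\kappa.\tag{2.2.1}$$
For $u=(a,b)\in\mathbb R^k\times\mathbb R^{j+1}=E$, let $P(u):=(a,1-\|b\|)$ and $r(u):=\|P(u)\|$. Thus $r$ is the distance to the sphere $\{(0,\theta):\ \|\theta\|=1\}$. Define $g_0:=r\vee\big(t\wedge(r+\delta)\big)$. Then
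$$r\le g_0\le r+\delta,\qquad g_0=r\ \text{ where }r\ge t,\qquad g_0=r+\delta\ \text{ where }r\le t/2.\tag{2.2.2}$$
Choose $\alpha$ uniformly from the unit ball of $\mathbb R^k$, and $\theta$ uniformly from the unit sphere of $\mathbb R^{j+1}$. Write $r_\alpha:=r(\alpha,0)=\sqrt{1+\|\alpha\|^2}$, and put
$$g_1(u):=g_0(u)\vee\big(r_\alpha+\delta-\|u-(\alpha,0)\|\big),$$
$$g_2(u):=g_0(u)\wedge\|u-(0,\theta)\|\wedge\|u+(0,\theta)\|.$$
All three functions are nonnegative and 1-Lipschitz. Let $S_i:=S[g_i]$.

Since $g_1(\alpha,0)=r_\alpha+\delta\le2$, every representative function $h$ of $S_1$ satisfies
$$h(0)\ge\phi_{S_1}(0)\ge(r_\alpha+\delta)^2-\|\alpha\|^2\ge1+4\varepsilon.$$
Since $g_2(0,\pm\theta)=0$, the graph of $S_2$ contains two opposite points at which $q=1$. By convexity, every representative function $h$ of $S_2$ satisfies $h(0)\le1$. So no output is correct for both $S_1$ and $S_2$.

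Now fix $u=(a,b)$ and write $r:=r(u)$. Suppose first that $g_1(u)\ne g_0(u)$. Then
$$r_\alpha-r\le\|u-(\alpha,0)\|<r_\alpha+\delta-g_0(u)\le r_\alpha-r+\delta.$$
In particular $g_0(u)<r+\delta$, and (2.2.2) gives $r>t/2$. Since $\|u-(\alpha,0)\|=\|P(u)-(\alpha,1)\|$, we also have
$$rr_\alpha\Big\|\frac{P(u)}r-\frac{(\alpha,1)}{r_\alpha}\Big\|^2=\|u-(\alpha,0)\|^2-(r_\alpha-r)^2<2\delta(r_\alpha-r)+\delta^2\le3\delta r_\alpha.$$
So $(\alpha,1)/r_\alpha$ lies within $\sqrt{6\delta/t}$ of a vector that depends only on $u$. The map $\alpha\mapsto(\alpha,1)/r_\alpha$ is bi-Lipschitz on the unit ball, so this event has probability at most $C(\delta/t)^{k/2}$.

Suppose next that $g_2(u)\ne g_0(u)$. Then, for one choice of sign, $r\le\|u\mp(0,\theta)\|<g_0(u)\le r+\delta$. From (2.2.2), $r<t$, and so $\|b\|\ge\frac12$. Furthermore,
$$\|b\|\,\Big\|\frac b{\|b\|}\mp\theta\Big\|^2=\|u\mp(0,\theta)\|^2-r^2<2r\delta+\delta^2\le3\delta t.$$
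This event has probability at most $C(\delta t)^{j/2}$. The result now follows from (2.2.1) and Lemma 2.1. □

## 3. The null cone determined by a maximal monotone multifunction

In Sections 3–5, $S$ is the unknown element of $\mathcal M$.

**Notation 3.1.** Let $W:=\mathbb R^{n+1}\times\mathbb R^{n+1}$ with its Euclidean norm, and let $d:=2n+2$. Define
$$[(p,r),(p',r')]:=\langle p,p'\rangle-\langle r,r'\rangle\quad\text{and}\quad Q(z):=[z,z].$$
We say that $z$ is *null* if $Q(z)=0$. For $\xi=(u+v,u-v)$, put
$$\hat\xi:=\Big(\big(u,\tfrac12(1-q(\xi))\big),\big(v,\tfrac12(1+q(\xi))\big)\Big)\in W.$$
A direct computation gives
$$\|\hat\xi\|\le1+\|\xi\|^2\quad\text{and}\quad2[\hat\xi,\hat\zeta]=-q(\xi-\zeta)=\ell_\xi(\zeta)-q(\zeta).\tag{3.1.1}$$
In particular, $\hat\xi$ is null. Let $K$ be the closure of $\{t\hat\xi:\ t\ge0,\ \xi\in G(S)\}$. The elements of $K$ are null, and the monotonicity of $S$ gives
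$$z,z'\in K\quad\Longrightarrow\quad Q(z-z')=-2[z,z']\ge0.\tag{3.1.2}$$

At any stage of a procedure, the *known* vectors are the vectors $t\hat\xi$, where $t\ge0$ and $\xi$ is the answer to a query already made. A null vector $x$ is *live* if $[x,z]\le0$ for every known $z$, and is *dead* otherwise. Elements of $K$ are always live, dead vectors stay dead, and multiplication by a positive number affects neither property.

A *splitting* is a decomposition $W=W_+\oplus W_-$, orthogonal for $[\cdot,\cdot]$, with $Q$ positive definite on $W_+$ and negative definite on $W_-$. Both summands have dimension $n+1$. We name a splitting by its projection $\pi$ onto $W_+$, and give it the Euclidean norm $\|z\|_\pi:=\sqrt{Q(\pi z)-Q(z-\pi z)}$. Then
$$Q(z)=2\|\pi z\|_\pi^2-\|z\|_\pi^2\quad\text{and}\quad\|z\|_\pi=\max\{[z,z']:\ \|z'\|_\pi\le1\}.\tag{3.1.3}$$
The splitting $\pi_0(p,r):=(p,0)$ gives the original norm.

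**Lemma 3.2.** *Let $R\ge2$.*

(a) *Given $p\in\pi_0W$ with $\|p\|\le R$, we can find, with $C\log R$ queries, a known vector $z$ such that $\|\pi_0z-p\|\le1/R$.*

(b) *Let $\pi$ be a splitting with $R^{-1}\|\cdot\|\le\|\cdot\|_\pi\le R\|\cdot\|$. Given $p\in\pi W$ with $\|p\|_\pi\le R$, we can find, with $C\log^2R$ queries, a known vector $z$ such that $\|\pi z-p\|_\pi\le1/R$.*

*Proof.* (a) Identify $p$ with $(a,b)\in\mathbb R^n\times\mathbb R$. After moving $a$ by at most $1/(2R)$, we may suppose that $1/(2R)\le\|a\|\le R$. For $t>0$, let $\xi_t:=\xi_S(a/t)$. Then $\pi_0(t\hat\xi_t)$ is $(a,f(t))$, where $f(t):=\frac t2\big(1-q(\xi_t)\big)$. From (1.1.3), $2\|u\|^2/L-L\le q(\xi_S(u))\le\|u\|^2$, and so
$$\frac t2-\frac{\|a\|^2}{2t}\le f(t)\le\frac{(1+L)t}2-\frac{\|a\|^2}{Lt}.$$
Hence there is a constant $C_1$ such that $f(R^{-C_1})<b<f(R^{C_1})$. Also $F$ is nonexpansive, and (1.1.3) gives $\|F(0)\|\le L$. So $f$ has Lipschitz constant at most $R^C$ between these two values of $t$. Bisection finds $t$ with $|f(t)-b|\le1/(2R)$ after $C\log R$ queries, and we take $z:=t\hat\xi_t$.

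(b) We first show that $K$ meets the affine space $\Pi:=p+W_-$. By (3.1.2), $K$ is the graph of a nonexpansive map $\Phi$ on a closed subset of $\mathbb R^{n+1}$. By (a), this subset is all of $\mathbb R^{n+1}$. Since $Q$ is negative definite on $W_-$, we have $\Pi=\{(p_0+Ar,r):\ r\in\mathbb R^{n+1}\}$ for some $p_0$ and some linear map $A$ with $\|A\|<1$. The fixed point of the contraction $r\mapsto\Phi(p_0+Ar)$ gives a point $\bar z\in K\cap\Pi$. From (3.1.3), $\|\bar z\|_\pi=\sqrt2\|p\|_\pi$, and so $\|\bar z\|\le2R^2$.

Put $\beta:=1/(3R^2)$ and $D_0:=\{y\in\Pi:\ \|y\|\le3R^2\}$. Given the convex body $D_i$ in $\Pi$, let $y_i$ be its centroid. Use (a), with $3R^2$ in place of $R$, to find a known $z_i$ with $\|\pi_0(z_i-y_i)\|\le\beta$. If $\|z_i-y_i\|\le2\beta$ then $\|\pi z_i-p\|_\pi\le2\beta R\le1/R$, and we stop. Otherwise, (3.1.3) gives $Q(z_i-y_i)<-2\beta^2$, and we put
$$D_{i+1}:=\{y\in D_i:\ Q(z_i-y)\ge-\beta^2\}.$$
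This set is convex, because $Q$ is concave in the directions of $W_-$, and it omits $y_i$. Grünbaum's theorem ([10]) says that a half-space whose boundary passes through the centroid of a convex body contains less than two thirds of its volume. So $\operatorname{vol}D_{i+1}\le\frac23\operatorname{vol}D_i$.

On the other hand, $Q(z_i-\bar z)\ge0$ and $\|z_i-\bar z\|\le CR^2$ for every $i$. So every $D_i$ contains the ball in $\Pi$ with center $\bar z$ and radius $R^{-C}$. The process therefore stops after $C\log R$ steps, which proves (b). □

## 4. Almost orthogonal sets

This section is purely geometric. We call a basis $(e_i)$ of a subspace of $W$ *diagonal* if $Q(e_i)=\pm1$ and $[e_i,e_j]=0$ for $i\ne j$. Up to sign, the coordinates of a vector $z$ in such a basis are the numbers $[z,e_i]$.

**Lemma 4.1.** *Let $Z$ be a subspace of $W$ on which $Q$ is nondegenerate, and let $A$ be a symmetric convex body in $Z$ on which $|Q|\le M^2$. Then there exist a diagonal basis $(e_i)$ of $Z$ and numbers $\alpha_i\in(0,M]$ such that $\alpha_ie_i\in A$ and $|[z,e_i]|\le\sqrt d\,\alpha_i$ for all $z\in A$.*

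*Proof.* By John's theorem ([12]), there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset A\subset\sqrt d\,\mathcal E$. Choose a basis $(f_i)$ that is orthonormal for $\mathcal E$ and orthogonal for $[\cdot,\cdot]$. Put $\alpha_i:=\sqrt{|Q(f_i)|}$ and $e_i:=f_i/\alpha_i$. □

**Theorem 4.2.** *Let $0<\delta\le1$, and let $X$ and $Y$ be subsets of the unit ball of $W$ such that $|[x,y]|\le\delta$ on $X\times Y$. Then there exist $\tau\in[\delta,1]$, a splitting $\pi$ and subspaces $U_1,U_2$ of $\pi W$ with the following properties, distances being measured in $\|\cdot\|_\pi$.*

(a) *For all $x\in X$ and $y\in Y$,*
$$\|x\|_\pi\le C,\quad\|y\|_\pi\le C,\quad\operatorname{dist}(\pi x,U_1)\le C\tau,\quad\operatorname{dist}(\pi y,U_2)\le C\delta/\tau.$$

(b) $(\delta/C)\|\cdot\|\le\|\cdot\|_\pi\le(C/\delta)\|\cdot\|$.

(c) $(1/\tau)^{\dim U_1-1}\le\delta^{-\kappa}$ *and* $(\tau/\delta)^{\dim U_2-1}\le\delta^{-\kappa}$.

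*Proof.* The hypotheses persist if we adjoin the ball of radius $\delta$ to each set and take closed symmetric convex hulls. So we may suppose that $X$ and $Y$ are symmetric convex bodies containing that ball. Lemma 4.1, applied to $X$, gives a diagonal basis $(e_i)$ of $W$ and numbers $\alpha_i\in(0,1]$. Since $\alpha_ie_i\in X$,
$$|[x,e_i]|\le C\alpha_i\quad\text{and}\quad|[y,e_i]|\le\delta/\alpha_i\qquad(x\in X,\ y\in Y).\tag{4.2.1}$$
Number the basis so that $e_0,\dots,e_n$ are the vectors with $Q(e_i)=1$, and $\alpha_0\ge\dots\ge\alpha_n$. Define
$$\tau:=\delta\vee\max_{1\le i\le n}\big(\alpha_i\wedge\delta^{\kappa/i}\big).\tag{4.2.2}$$

Let $Z$ be the span of all the $e_i$, of either sign, for which $\alpha_i<\tau$. Let $P$ be the coordinate projection onto $Z$. From (4.2.1), for $x\in X$ and $y\in Y$,
$$|Q(Px)|\le C\tau^2,\qquad|[Px,Py]|\le C\delta\le C\tau,\qquad|Q(Py)|\le|Q(y)|+d(\delta/\tau)^2\le C.$$
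Thus $|Q|\le C$ on $\tau^{-1}PX+PY$, a set which contains both $\tau^{-1}PX$ and $PY$. If $Z\neq\{0\}$, apply Lemma 4.1 to this set, and replace the basis vectors in $Z$ by the new ones. By Sylvester's law of inertia, the number of each sign is unchanged. The resulting diagonal basis of $W$ has three kinds of vector, and the absolute values of the coordinates have the following bounds.

| Basis vector | Coordinate of $x\in X$ | Coordinate of $y\in Y$ |
|---|---|---|
| $e_i$ with $\alpha_i>\tau$ | $C$ | $\delta/\tau$ |
| $e_i$ with $\alpha_i=\tau$ | $C\tau$ | $\delta/\tau$ |
| new vector in $Z$ | $C\tau$ | $C$ |

Let $W_+$ and $W_-$ be spanned by the positive and the negative basis vectors. Let $U_1$ and $U_2$ be spanned by the positive vectors of the first and the third kind, respectively. Then (a) can be read from the table.

Since $X$ contains the ball of radius $\delta$, (a) gives the second inequality in (b). The first follows because $\|z\|=\max_{\|z'\|\le1}[z,z']\le(C/\delta)\|z\|_\pi$.

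For (c), put $j:=\dim U_1-1$ and $k:=\dim U_2-1$. The first inequality is trivial if $j\le0$. If $j\ge1$ then $\alpha_j>\tau$, so (4.2.2) forces $\tau\ge\delta^{\kappa/j}$, as required.

The second inequality is trivial if $k\le0$ or $\tau=\delta$. Otherwise $\tau=\alpha_i\wedge\delta^{\kappa/i}$ for some $i$ with $1\le i\le n$. Then $\alpha_0,\dots,\alpha_i\ge\tau$, so $k+1\le n-i$. Now (0.1.1) gives $ik\le\kappa(i+k)$, and hence
$$(\tau/\delta)^k\le\delta^{k\kappa/i-k}\le\delta^{-\kappa}.$$
(If $n\le2$, this last case cannot occur.) □

## 5. An evaluator with the optimal exponent

By (3.1.2), two null vectors with $[x,y]>0$ cannot both belong to $K$. We must expose all such conflicts between two given sets. The point of Lemma 5.1 is that, when the sets are almost orthogonal, resolving one conflict kills a whole cell of vectors. Lemma 5.2 shows that almost orthogonality can be maintained from one scale to the next.

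**Lemma 5.1.** *Let $\gamma:=1/(2d)$ and $0<\delta\le1$. Suppose that we are given sets $X$ and $Y$ of null vectors in the unit ball of $W$, with $|[x,y]|\le\delta$ on $X\times Y$. Then, with $C\delta^{-\kappa}\log^3(2/\delta)$ queries, we can ensure that $[x,y]\le\gamma\delta$ whenever $x\in X$ and $y\in Y$ are live.*

*Proof.* Take $\tau$, $\pi$, $U_1$ and $U_2$ from Theorem 4.2. In this proof we write $|\cdot|$ for $\|\cdot\|_\pi$, and put $\rho:=\gamma/20$. To *probe* at $p\in\pi W$ means to find a known $z$ with $|\pi z-p|\le\rho$. All our probes will have $|p|\le C/\delta$. By Theorem 4.2(b) and Lemma 3.2(b), each then takes $C\log^2(2/\delta)$ queries.

We first rescale. Multiply $X$ by $1/\tau$ and $Y$ by $\tau/\delta$. Then multiply each resulting vector by a number in $[1,2]$, chosen so that the norm of its image under $\pi$ is either at most $1$ or a power of $2$. Call the new sets $X'$ and $Y'$. Then $|[x,y]|\le4$ on $X'\times Y'$, and it suffices to ensure that
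$$x\in X'\text{ and }y\in Y'\text{ are live}\quad\Longrightarrow\quad[x,y]\le\gamma.\tag{5.1.1}$$

The set $\pi X'$ lies within distance $C$ of $U_1$. It is contained in the union of the unit ball and $C\log(2/\delta)$ spheres centered at $0$, of radii at most $C/\tau$. If $U_1=\{0\}$ then $\pi X'$ is bounded by $C$. Otherwise, a point of $\pi X'$ on the sphere of radius $R$ lies within distance $C$ of the sphere of radius $R$ in $U_1$, and that sphere has dimension $\dim U_1-1$. In either case, Theorem 4.2(c) shows that $\pi X'$ is covered by $Cm$ balls of radius $\rho$ with centers in $\pi X'$, where
$$m:=\delta^{-\kappa}\log(2/\delta).$$
The same argument, with $U_2$ and radii at most $C\tau/\delta$, applies to $\pi Y'$.

Probe at every center $p$. If $z$ is the result, $x$ is live and $|\pi x-p|\le\rho$, then $Q(x-z)=-2[x,z]\ge0$. So (3.1.3) gives $|x-z|\le\sqrt2\,|\pi(x-z)|\le3\rho$.

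Next, the functions $[x,\cdot]$ on $Y'$, for $x\in X'$, lie in a ball of radius $4$ for the supremum norm, in a space of dimension at most $d$. They can therefore be divided into $C$ sets of diameter at most $\rho$. Taking a common refinement, we partition the live elements of $X'$ into $Cm$ *cells* such that, whenever $x$ and $x'$ share a cell,
$$|x'-x|\le6\rho\quad\text{and}\quad\sup\nolimits_{y\in Y'}|[x'-x,y]|\le\rho.\tag{5.1.2}$$
We partition the live elements of $Y'$ in the same way.

Suppose now that (5.1.1) fails for $x$ and $y$. Probe at $\pi(x+y)$, and write the result as $z=x+y+w$, so that $|\pi w|\le\rho$. Since $x$, $y$ and $z$ are null, (3.1.3) gives
$$[z,x]+[z,y]=[x,y]-\tfrac12Q(w)>\gamma+\tfrac12|w|^2-\rho^2.$$
By symmetry, we may suppose that $[z,x]>\frac12\gamma+\frac14|w|^2-\frac12\rho^2$. Let $x'$ be in the cell of $x$, and put $a:=x'-x$. Since $x$ and $x'$ are null, $[x,a]=-\frac12Q(a)\ge-\frac12|a|^2$. Also $[w,a]\ge-\frac14|w|^2-|a|^2$. Using (5.1.2),
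$$[z,x']=[z,x]+[x,a]+[y,a]+[w,a]>\tfrac12\gamma-\tfrac12\rho^2-\rho-54\rho^2>0.$$
So the entire cell of $x$ is now dead. This can happen at most $Cm$ times, after which (5.1.1) holds. We have made $Cm$ probes in all, which gives the stated bound. □

**Lemma 5.2.** *Let $0<\varepsilon\le1$. Suppose that we are given a set $X$ of null vectors in the unit ball of $W$, and a set $\mathcal Y$ of $d$-tuples of such vectors, with*
$$x\in X\text{ and }(y_1,\dots,y_d)\in\mathcal Y\quad\Longrightarrow\quad\sum\nolimits_j[x,y_j]\ge\varepsilon.\tag{5.2.1}$$
*Then, with $C\varepsilon^{-\kappa}\log^4(2/\varepsilon)$ queries, we can ensure either that every element of $X$ is dead, or that every element of $\mathcal Y$ has a dead entry.*

*Proof.* At each stage, discard the dead elements of $X$ and the tuples with a dead entry. Let $Y$ be the set of entries of the remaining tuples. Suppose that $[x,y]\le\delta$ on $X\times Y$, as is initially true with $\delta=1$. If $d\delta<\varepsilon$ then (5.2.1) shows that $X$ or $\mathcal Y$ is empty, and we are done.

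Otherwise, (5.2.1) gives $[x,y]\ge-(d-1)\delta$ on $X\times Y$. So Lemma 5.1 applies with $1\wedge d\delta$, which is at least $\varepsilon$, in place of $\delta$. After discarding again, we have $[x,y]\le\delta/2$ on $X\times Y$. There are at most $C\log(2/\varepsilon)$ stages. □

We are now ready for the main result.

**Theorem 5.3.** *For every $n\geq1$ and $0<\varepsilon\le1$, there is a deterministic $\varepsilon$-evaluator for $\mathcal M$ of cost $C\varepsilon^{-\kappa}\log^5(2/\varepsilon)$.*

*Proof.* Let $\Lambda$ denote the set of $\xi\in\Omega$ for which $\hat\xi$ is currently live. This set shrinks as queries are made, but it always contains $G(S)$. In response to $\eta_i$ we shall construct an affine function $a_i$, put $c_i:=a_i(\eta_i)+2\varepsilon$, and return $b_i:=c_i-\varepsilon$. We shall maintain the following inequalities, for all indices $j,k$ treated so far and all $\xi\in\Lambda$:
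$$\ell_\xi(\eta_j)\le c_j,\qquad a_j(\xi)\le q(\xi),\qquad a_k(\eta_j)\le c_j.\tag{5.3.1}$$
This is enough. Indeed, (1.1.2) then shows that $h:=\phi_S\vee\sup_ka_k$ is a representative function of $S$, and $c_j-2\varepsilon\le h(\eta_j)\le c_j$ for all $j$.

Suppose that the first $i-1$ requests have been answered. Write $\eta:=\eta_i$ and
$$\Gamma:=\{(\zeta,q(\zeta)):\ \zeta\in\Lambda\}\cup\{(\eta_j,c_j):\ j<i\}.$$
Since $c_j\ge\phi_S(\eta_j)\ge q(\eta_j)$, every point of $\Gamma$ has last coordinate at least $-C_0$. For $c\in[-C_0,C_0]$, consider the statements
$$\ell_\xi(\eta)\le c+\varepsilon\quad\text{for all }\xi\in\Lambda\tag{5.3.2}$$
and
$$\text{some affine function }a\text{ has }a(\eta)\ge c\text{ and }a(\zeta)\le t\text{ for all }(\zeta,t)\in\Gamma.\tag{5.3.3}$$
Once true, each remains true as $\Lambda$ shrinks. We claim that, for any given $c$, we can make one of them true with $C\varepsilon^{-\kappa}\log^4(2/\varepsilon)$ queries.

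Let $\Xi$ be the set of $\xi\in\Lambda$ that violate (5.3.2) before these queries are made. From (1.1.4), $\|\xi\|\le R_0$ on $\Xi$. Put
$$M:=1+\big(R_0^2\vee L(2C_0+1+L)\big),\qquad X:=\{\hat\xi/M:\ \xi\in\Xi\}.$$
By (3.1.1), $X$ lies in the unit ball. Let $\mathcal Y$ consist of all $d$-tuples of null vectors in the unit ball such that $\sum_j[x,y_j]\ge\varepsilon/(4M^2)$ for every $x\in X$. Apply Lemma 5.2. If every element of $X$ is now dead then (5.3.2) holds. To prove the claim, it remains to show that if (5.3.3) is now false then some element of $\mathcal Y$ has only live entries.

If (5.3.3) is false, the Fenchel–Moreau theorem puts $(\eta,c)$ in the closure of $\operatorname{co}\Gamma+(\{0\}\times[0,\infty))$. By Carathéodory's theorem in $\mathbb R^{2n+1}$, there is a convex combination
$$(\eta',c')=\sum\nolimits_{j=1}^d\lambda_j(\zeta_j,t_j)$$
of points of $\Gamma$ with $R_0\|\eta'-\eta\|\le\varepsilon/4$ and $c'\le c+\varepsilon/4$. Hence, for all $\xi\in\Xi$,
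$$\sum\nolimits_j\lambda_j\big(\ell_\xi(\zeta_j)-t_j\big)=\ell_\xi(\eta')-c'\ge\varepsilon/2.\tag{5.3.4}$$
Put $y_j:=\lambda_j\hat\zeta_j/M$ if $\zeta_j\in\Lambda$ and $t_j=q(\zeta_j)$, and put $y_j:=0$ otherwise. These vectors are null and live. The terms of (5.3.4) of the second type come from earlier requests, so they are nonpositive by (5.3.1). Thus (3.1.1) gives $\sum_j[x,y_j]\ge\varepsilon/(4M^2)$ for all $x\in X$.

Finally, $c'\le C_0+1$ and every $t_j\ge-C_0$, so $\lambda_jt_j\le2C_0+1$. For the terms of the first type, (3.1.1) and (1.1.3) then give
$$M\|y_j\|\le\lambda_j\big(1+L(t_j+L)\big)\le M.$$
So $(y_1,\dots,y_d)\in\mathcal Y$, and the claim is proved.

Now (5.3.2) holds for $c=C_0$, by (1.1.4). Also (5.3.3) holds for $c=-C_0$, with $a$ constant. By bisection, $C\log(2/\varepsilon)$ applications of the claim produce numbers $c^-<c^+\le c^-+\varepsilon$ such that (5.3.2) holds for $c^+$ and (5.3.3) holds for $c^-$. The function $a$ in (5.3.3) then satisfies
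$$\ell_\xi(\eta)\le a(\eta)+2\varepsilon\qquad(\xi\in\Lambda).$$
Let $a_i$ be whichever of $a,a_1,\dots,a_{i-1}$ is largest at $\eta$. Each of these functions lies below every point of $\Gamma$, so (5.3.1) is preserved. This completes the proof of Theorem 5.3. □

**Corollary 5.4.** *For fixed $n$ and $L$, let $m(\varepsilon)$ be the least positive integer that is the cost of an $\varepsilon$-evaluator. Then, for $0<\varepsilon\le1/16$,*
$$\varepsilon^{-\kappa_n}/C\le m(\varepsilon)\le C\varepsilon^{-\kappa_n}\log^5(1/\varepsilon).$$
*In particular, $m(\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$ if, and only if, $n\le2$.*

*Proof.* The upper bound is Theorem 5.3. The lower bound is trivial for $n\le2$, and for $n\ge3$ it follows from Theorem 2.2 on taking $\eta_1:=0$. □

**Remark 5.5.** The evaluator also supplies first-order information. Since $a_i\le h$ and $a_i(\eta_i)\ge h(\eta_i)-2\varepsilon$, the gradient of $a_i$ is a $2\varepsilon$-subgradient of $h$ at $\eta_i$. The requests may depend on the earlier answers, so a convex programming algorithm that calls the evaluator sees approximate values and subgradients of one representative function throughout its run.

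## 6. Two more expensive tasks

In this final section, $0<\varepsilon\le1/16$. We say that a task has *cost of order* $\varepsilon^{-s}$ if a deterministic procedure performs it on $\mathcal M$ with $C\varepsilon^{-s}$ queries, while every randomized procedure needs $\varepsilon^{-s}/C$ in the worst case. In both proofs, $u_0$ is uniformly distributed in the unit ball of $E$.

**Theorem 6.1.** *Computing $\phi_S(\eta)$ within $\varepsilon$, given $\eta\in B$, has cost of order $\varepsilon^{-n}$.*

*Proof.* By (1.1.4) and the inequality $\phi_S\ge q$, the number $\phi_S(\eta)$ is the maximum of $\ell_{\xi_S(u)}(\eta)$ over $\|u\|\le R_0$. This function of $u$ is $C$-Lipschitz there, so it suffices to query an $(\varepsilon/C)$-net.

For the lower bound, let
$$g_0(u):=2\wedge\sqrt{1+\|u\|^2}\quad\text{and}\quad g_1(u):=g_0(u)\vee\big(g_0(u_0)+2\varepsilon-\|u-u_0\|\big).$$
Then $\phi_{S[g_0]}(0)=1$ and $\phi_{S[g_1]}(0)\ge1+4\varepsilon$. Since $g_0$ is $\frac{\sqrt3}2$-Lipschitz, $g_1(u)=g_0(u)$ whenever $\|u-u_0\|\ge15\varepsilon$. Apply Lemma 2.1 with $S_0=S_2:=S[g_0]$ and $S_1:=S[g_1]$. □

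**Theorem 6.2.** *Finding a function $H$ such that $|H-h|\le\varepsilon$ on all of $B$, for some representative function $h$ of $S$, has cost of order $\varepsilon^{-n/2}$.*

*Proof.* By (1.1.3), there is a constant $R_1\ge R_0$ such that $q(\xi-\zeta)\ge0$ whenever $\|\xi\|\le R_0$, $\zeta\in\Omega$ and $\|\zeta\|>R_1$. Query a $\frac12\sqrt\varepsilon$-net of the ball $\|u\|\le R_1$. Let $\Xi$ be the set of $\xi$ such that $\|\xi\|\le R_0$ and $\hat\xi$ is live, and put $H:=\sup_{\xi\in\Xi}\ell_\xi$. From (1.1.4), $\phi_S\le H$ on $B$.

Let $\xi\in\Xi$ and $\zeta\in G(S)$, with $\|\zeta\|\le R_1$. Some answer $\omega$ has its $u$-coordinate within $\frac12\sqrt\varepsilon$ of that of $\frac12(\xi+\zeta)$. Hence
$$q(\xi-\zeta)=2q(\xi-\omega)+2q(\zeta-\omega)-4q\big(\tfrac12(\xi+\zeta)-\omega\big)\ge-\varepsilon.$$
The same inequality holds when $\|\zeta\|>R_1$, so (1.1.1) gives $H-\varepsilon\le q$ on $G(S)$. By (1.1.2), $h:=\phi_S\vee(H-\varepsilon)$ is a representative function, and $H-\varepsilon\le h\le H$ on $B$.

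For the lower bound, let $\rho:=2\sqrt\varepsilon$, $g_0:=0$ and $g_1(u):=0\vee(\rho-\|u-u_0\|)$. The point $\eta:=(u_0+\rho e,u_0-\rho e)$ lies in $B$. Every representative function of $S[g_1]$ equals $q(\eta)$ there, while every representative function of $S[g_0]$ is at least $\ell_{(u_0,u_0)}(\eta)=q(\eta)+4\varepsilon$. Since $g_1$ vanishes outside the ball of radius $\rho$ about $u_0$, Lemma 2.1 applies as before, with $p=\rho^n$. □

**Remark 6.3.** One might insist that the function $h$ in Definition 1.2 depend only on $S$ and $\varepsilon$, and not on the requests. Theorems 2.2 and 6.2 then place the exponent between $\kappa_n$ and $n/2$, and we do not know its value. We have also made no attempt to find the best power of the logarithm in Theorem 5.3.
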